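# The Price of Nesting the Seeds of Easy Circuit Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sets with Kolmogorov-easy circuit expressions are those in Full-P/log. Their advice words can be made prefixes of one infinite sequence by a doubling technique that multiplies their length by 4. We ask how much of this factor is necessary. If E = NE, it can be brought arbitrarily close to 1. If NE is not contained in E with linear advice, it is at least the golden ratio. Given the help of one fixed, very sparse tally oracle, a factor below the golden ratio is possible if and only if every tally set in NP has Kolmogorov-easy circuit expressions, and in that case the factor drops to 1. The golden ratio is optimal under relativization. Under a stronger hypothesis, which holds relative to a random oracle, the factor is exactly 4.

## 1 Introduction

A nonuniform description of a language can be delivered in two ways. One may give, for each $n$, a separate word that describes the language up to length $n$. Or one may give a single infinite sequence, of which longer inputs read longer prefixes. In the second form nothing that has been written can be taken back. This paper studies the cost of that restriction for descriptions of logarithmic size.

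Balcázar, Buhrman and Hermo [1] proved that the sets whose circuit expressions can be printed from logarithmic seeds form the class Full-P/log, introduced by Ko [14]. Their main tool, also used in [3], keeps only the descriptions whose sizes are roughly powers of two, and concatenates them. It shows that the advice words can be nested, and that Full-P/log is the reduction class of the tally sets whose words have power-of-two lengths. The technique turns $c\log n$ bits into $4c\log n$ bits [1, Theorems 12 and 24]. In a reduction to a tally set the factor becomes an exponent, since the queries have length $n^{4c}$ instead of $n^c$.

Call the best possible factor the *price of nesting*, and denote it by $\pi$. We know of no earlier bounds beyond $1\le\pi\le4$. The related results on infinite sequences suggest the value 1. A constant factor for sequences of logarithmic complexity was obtained in [2]. Doty [9] showed that no rate is lost when the decoder is unbounded or works in polynomial space, and Barmpalias and Lewis-Pye [4] reduced the overhead for unbounded decoders to a logarithmic term. Nandakumar, Akhil and Tiwari [15] recently showed that no rate is lost in polynomial time either, provided that the rate need only be attained at infinitely many lengths.

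Languages behave differently. An input may contain a witness that is hard to find, and a decoder that receives it knows something that decoders of longer inputs do not. With $\varphi=(1+\sqrt5)/2$, we prove the following.

1. If E = NE, then $\pi=1$.
2. If NE ⊄ E/lin, in particular if UE ≠ E, then $\pi\ge\varphi$.
3. If NE requires exponential advice at almost all lengths, then $\pi=4$.
4. Relative to some oracle, UE ≠ E and $\pi=\varphi$.

By the first statement, an unconditional proof of $\pi>1$ would separate P from NP. The first two statements combine into an exact characterization when a fixed tally oracle is allowed. Without that oracle, we do not determine $\pi$ in the case that E ≠ NE ⊆ E/lin.

Section 3 contains the coding method behind the first statement. Section 4 shows that certain nested descriptions must obey the lower bounds for online bidding [8]. Section 5 builds languages of that kind from hard sets in NE. Section 6 gives a second coding method, which attains the golden ratio.

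## 2 Preliminaries

Words are binary and logarithms are to base 2. We write $x_{1:r}$ for the first $r$ bits of a word or sequence $x$, and $A^{\le n}$ for the words of $A$ of length at most $n$. Tally2 is the class of subsets of $\{0^{2^i}\mid i\in\mathbb N\}$.

**Uniform classes and programs**

E, UE and NE are the deterministic, unambiguous and nondeterministic classes for time $2^{O(n)}$. E/lin is E with $O(n)$ bits of advice for each length $n$. A set is in io-E/$f$ if some deterministic $2^{O(n)}$-time machine with $f(n)$ bits of advice is correct on all the words of infinitely many lengths. Hypothesis $Q$ says that accepting computations of NE machines can be found in deterministic time $2^{O(n)}$.

Programs run on a fixed efficient universal machine, possibly with auxiliary input. Inside a description, a number $r$ is written in self-delimiting form with $O(\log r)$ bits. A word is made self-delimiting by prefixing its length.

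**Advice rates**

For $B\in\mathrm P$, let $B_w=\{x\mid\langle x,w\rangle\in B\}$. A set $A$ is in Full-P/log if there are $B\in\mathrm P$, a constant $c$ and words $w_n$ such that
$$|w_n|\le c\log n+O(1)\quad\text{and}\quad B_{w_n}^{\le n}=A^{\le n}\qquad\text{for all }n\ge1.$$
This class equals P(Tally2) [3].

Circuit expressions are built from circuits by union and star. We need two facts about them from [1]: they can be evaluated in polynomial time, and an expression for $B_w^{\le n}$ can be printed in polynomial time from $w$ and $0^n$.

**Definition 1** Let $A\in$ Full-P/log.

1. $\mathrm{full}(A)$ is the infimum of the constants $c$ above.
2. $\mathrm{pref}(A)$ is the same infimum when each $w_n$ must be a prefix of $w_{n+1}$.
3. $\mathrm{seed}(A)$ is the infimum of the $c$ such that, for some polynomial $p$ and all $n$, a program of length $c\log n+O(1)$ prints in $p(n)$ steps a circuit expression that agrees with $A$ up to length $n$.

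The *price of nesting* is the least $\pi$ such that $\mathrm{pref}(A)\le\pi\cdot\mathrm{full}(A)$ for all $A\in$ Full-P/log. We write $\pi^O$ when all machines have oracle $O$.

A *reader of rate $c$* for $A$ is a polynomial-time machine, together with an infinite sequence $\beta$, that decides each $x$ while scanning only the first $c\log|x|+O(1)$ bits of $\beta$.

Throughout, $n_j=2^{j^2}$, and the *step* of an input $x$ is the least $j\ge1$ with $|x|\le n_j$. Then $j^2=(1+o(1))\log|x|$, so time $2^{O(j^2)}$ is polynomial in $|x|$.

**Proposition 2** Let $A\in$ Full-P/log.

1. $\mathrm{pref}(A)$ is the infimum of the rates of readers for $A$. It is also the infimum of the $c$ such that $A$ is polynomial-time Turing reducible to a Tally2 set with queries of length $O(n^c)$.
2. $\mathrm{seed}(A)=\mathrm{full}(A)\le\mathrm{pref}(A)\le4\,\mathrm{full}(A)$.

**Proof:** The prefixes of a reader's sequence are nested advice words. Conversely, given nested advice words, list in $\beta$ the successive increments of $w_{n_1},w_{n_2},\dots$ in self-delimiting form. Recovering $w_{n_j}$ takes $cj^2+O(j\log j)$ bits. The statement about reductions follows by identifying $\beta$ with $\{0^{2^i}\mid\beta_i=1\}$.

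To see that $\mathrm{seed}(A)\le\mathrm{full}(A)$, round $n$ up to a power of two $N$, and print the expression from $w_N$ and $\log N$.

For the converse, fix an integer $r\ge2$. Put $t_0=\lceil\log n\rceil$ and $t_{i+1}=\lceil t_i/r\rceil$, down to 1. The advice for $n$ lists the $t_i$ and the seeds for the lengths $2^{t_i}$, using $\frac r{r-1}c\log n+o(\log n)$ bits. On input $x$, use the least listed length that is at least $|x|$. That length is at most $\max(2,|x|^r)$, so the time is polynomial. Now let $r$ grow.

The last inequality is the doubling technique of [1, 3]. List the seeds for the lengths $2^{2^i}$, and read up to the first $i$ with $2^i\ge\log|x|$. □

Thus the passage from seeds to advice words loses no rate. Only the nesting can be expensive.

## 3 Nesting at no cost

We describe a language by successively narrowing the class of advice words that are correct for it. The use of quadratically spaced checkpoints follows the block codes of Gács [10] and Doty [9].

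Fix positive rationals $c,c_0,\varepsilon$, and let $f(j)=\lfloor cj^2+c_0\rfloor$. Give each word the weight $\mu(w)=2^{-\lceil(1+\varepsilon)|w|\rceil-c_1}$, where the integer $c_1$ makes the total weight at most 1.

The words longer than $r$ weigh $O(2^{-\varepsilon r})$ in total. Hence there is a constant $C_0$ such that, for all $j\ge1$, we have $C_0j^2\ge f(j)$, and the words longer than $C_0j^2$ together weigh no more than one word of length $f(j)$. Call a word *$j$-short* if its length is at most $C_0j^2$.

Given a family of languages $(F_w)$, write $v\equiv_jw$ if $F_v$ and $F_w$ agree up to length $n_j$. A *$j$-class* is a class of this relation that contains a word of length at most $f(j)$. Such a word is a *representative*. For a $j$-class $K$, let $\mu_j(K)$ be the weight of its $j$-short words, and let $\mathrm{cost}_j(K)=\lceil-\log\mu_j(K)\rceil$. Since $\mu(K)\le2\mu_j(K)$,
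$$2^{-\mathrm{cost}_j(K)}\le\mu_j(K)\le\mu(K)\le2^{2-\mathrm{cost}_j(K)}.\tag{1}$$
Also, $\mathrm{cost}_j(K)\le(1+\varepsilon)cj^2+O(1)$.

**Lemma 3** Let $K_1\supseteq K_2\supseteq\cdots$ be a finite or infinite chain in which $K_j$ is a $j$-class. It has a code $z_1z_2\cdots$ with
$$|z_1\cdots z_j|=\mathrm{cost}_j(K_j)+O(j\log j).$$
Given $j$ and tests for $\equiv_1,\dots,\equiv_j$ on $j$-short words, each of the following takes time $2^{O(j^2)}$:

1. computing $z_1\cdots z_j$ from any representative of $K_j$;
2. finding a representative of $K_j$ by scanning exactly $z_1\cdots z_j$.

**Proof:** Put $k_j=\mathrm{cost}_j(K_j)$. Let $K_0$ be the set of all words, and $k_0=0$. By (1), at most $2^{k_j-k_{j-1}+2}$ of the $j$-classes inside $K_{j-1}$ have cost $k_j$. Let $z_j$ consist of the number $k_j$, followed by the rank of $K_j$ among these classes in exactly $k_j-k_{j-1}+2$ bits. The lengths telescope.

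For both algorithms, enumerate the $j$-short words, sort them into classes, and add up the weights. □

**Theorem 4**

1. If E = NE, then $\pi=1$.
2. If NE ⊆ E/lin, then $\pi^T=1$ for some $T\in$ Tally2.

**Proof:** Let $A$ be decided by $B$ with $|w_n|\le c\log n+c_0$. Apply Lemma 3 to the family $(B_w)$ and the classes $K_j$ of the words $w_{n_j}$. The set
$$\{\langle v,w,0^t\rangle\mid B_v\text{ and }B_w\text{ differ on a word of length at most }2^t\}$$
is in NE. If it is in E, the tests take time $2^{O(j^2)}$. On an input of step $j$, decode a representative of $K_j$ and run $B$ with it. This is a reader of rate $(1+2\varepsilon)c$, and $\varepsilon$ is arbitrary.

For the second part, take a paddable set that is complete for NE under reductions of linear length. Encode in $T$ the concatenation of its advice words for the lengths $1,2,4,\dots$. Then $\mathrm{NE}\subseteq\mathrm E^T$. An $\mathrm{NE}^T$ machine depends on only $O(n)$ bits of the sequence encoded in $T$, and these can be appended to its input. Hence $\mathrm{NE}^T=\mathrm E^T$, and the first part relativizes. □

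If $A$ is tally, we may restrict $B$ to tally inputs, and the tests become easy. So $\mathrm{pref}(A)=\mathrm{full}(A)$ holds unconditionally for the tally sets in Full-P/log.

Under $Q$ the code can also be learned. This gives a version of [1, Corollary 22] with the optimal exponent.

**Corollary 5** Assume $Q$. For every $A\in$ Full-P/log and $d>\mathrm{full}(A)$, the set $A$ is polynomial-time Turing equivalent to a Tally2 set that it queries only up to length $O(n^d)$.

**Proof:** $Q$ implies E = NE. It also allows a representative of $K_j$ to be found with membership queries in time $2^{O(j^2)}$ [1, proofs of Theorems 16 and 18]. Append $\lceil\varepsilon j\rceil$ zeros to each $z_j$, which raises the rate by at most $\varepsilon$. Bit $i$ of the code now lies in some $z_j$ with $j^2=O(i)$. By Lemma 3 it can be computed from $A$ in time polynomial in $2^i$. □

## 4 Nested advice and online bidding

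In online bidding, a player makes increasing bids until one of them reaches an unknown threshold, and pays the sum of all the bids.

**Definition 6** Let $a=(a_0,\dots,a_k)$ be an increasing sequence of positive integers. Its *bidding ratio* is
$$b(a)=\min\ \max_{1\le s\le t}\ \frac{a_{j_1}+\dots+a_{j_s}}{a_{j_{s-1}+1}},$$
where the minimum ranges over all sequences $-1=j_0<j_1<\dots<j_t=k$.

We have $b(a_0,a_1)=\min(a_1/a_0,\,1+a_0/a_1)$, which approaches $\varphi$ as $a_1/a_0$ does. It is known that $\sup_k b(1,2,\dots,k+1)=4$ [8, Theorem 4].

We shall consider a chain of words, each a hash of the next, that must be recovered from longer and longer prefixes of one description. The hash functions need to look random only on a few sets determined by the decoders.

**Definition 7** Let $D:\{0,1\}^r\to\{0,1\}^\ell$. For $|u|\le r$ and an integer $0\le e\le r$, let $S(u,e)$ be the set of words whose number of preimages extending $u$ lies in $[2^e,2^{e+1})$. A function $h:\{0,1\}^\ell\to\{0,1\}^{\ell'}$ *$\delta$-spreads* $D$ if
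$$|S\cap h^{-1}(z)|\le2^\delta\max(1,|S|2^{-\ell'})$$
for every $z$, whenever $S$ is $\{0,1\}^\ell$ or one of the sets $S(u,e)$.

Observe that $|S(u,e)|\le2^{r-|u|-e}$.

For the rest of the section, fix $a$ with $k\ge1$ and a positive rational $R<b(a)$. For an integer $L$ such that $RL$ is an integer, put $\ell_j=a_jL$ and $r_j=R\ell_j$.

**Lemma 8** There is a rational $\eta\in(0,1)$ such that the following holds for all large $L$. Let $D_j:\{0,1\}^{r_j}\to\{0,1\}^{\ell_j}$ for $0\le j\le k$. Suppose that $h_j:\{0,1\}^{\ell_j}\to\{0,1\}^{\ell_{j-1}}$ $\eta L$-spreads $D_j$ for $1\le j\le k$. Then there are words $w_0,\dots,w_k$, with $w_{j-1}=h_j(w_j)$, such that no $v\in\{0,1\}^{r_k}$ satisfies $D_j(v_{1:r_j})=w_j$ for all $j$.

**Proof:** Put $\delta=\eta L$. Suppose that every choice of $w_k$ admits such a $v$, and fix one for each choice. Draw $w_k$ uniformly, so that the $w_j$ and the prefixes $v_j=v_{1:r_j}$ become random variables.

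For random variables $X,Y$, let $I(X\mid Y)$ be $-\log\Pr[X=x\mid Y=y]$, evaluated at the values actually taken. Define $I(X)$ similarly. These quantities are nonnegative and satisfy the chain rule exactly. Moreover, for any sets $F_y$,
$$\Pr\big[X\in F_Y\text{ and }I(X\mid Y)>\log|F_Y|+\delta\big]\le2^{-\delta}.\tag{2}$$

Take $i<j$. For some $e$, the word $w_j$ belongs to the set $S=S(v_i,e)$ of $D_j$. Let $G=S\cap h_j^{-1}(w_{j-1})$, so that $w_j\in G$. If $|S|\le2^{\ell_{j-1}}$, then $|G|\le2^\delta$. Otherwise, the extensions of $v_i$ that $D_j$ maps into $G$ number at most
$$2^{e+1}\cdot2^\delta|S|2^{-\ell_{j-1}}\le2^{r_j-r_i-\ell_{j-1}+\delta+1},$$
and $v_j$ is one of them. For fixed $e$, both this set and $G$ are determined by $(v_i,w_{j-1})$.

Apply (2) to both sets for all $i,j,e$, and also to $v_0\in\{0,1\}^{r_0}$. There are $O(L)$ bad events. So we can fix an outcome where $I(v_0)\le r_0+\delta$ and where, for all $i<j$,
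$$I(w_j\mid v_i,w_{j-1})\le2\delta\quad\text{or}\quad I(v_j\mid v_i,w_{j-1})\le r_j-r_i-\ell_{j-1}+3\delta.\tag{3}$$

We extract bids from this outcome. Let $J=J(i)$ be the largest index $J\ge i$ such that the first alternative of (3) holds for all $j$ with $i<j\le J$. The word $w_i$ is a function of $v_i$, and each $w_{j-1}$ is a function of $w_j$. The chain rule therefore gives $I(w_J\mid v_i)\le2k\delta$. The spreading condition on the full cubes gives $I(w_J)\ge\ell_J-k\delta$. Hence
$$I(v_i)\ge I(w_J)-I(w_J\mid v_i)\ge\ell_J-3k\delta.\tag{4}$$

If $J<k$, the second alternative of (3) holds for $j=J+1$, and so
$$I(v_{J+1}\mid v_i)\le I(w_J\mid v_i)+I(v_{J+1}\mid v_i,w_J)\le r_{J+1}-r_i-\ell_J+(2k+3)\delta.$$
Let $W(i)=r_i-I(v_i)$, the number of bits wasted in $v_i$. The last inequality says that
$$W(J+1)\ge W(i)+\ell_J-(2k+3)\delta.\tag{5}$$

Set $j_0=-1$ and $j_s=J(j_{s-1}+1)$, until $k$ is reached. Starting from $W(0)\ge-\delta$, apply (5) $s-1$ times and then (4). This gives, for every $s$,
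$$r_{j_{s-1}+1}\ge\ell_{j_1}+\dots+\ell_{j_s}-O(k^2\delta).$$
Thus $b(a)\le R+O(k^2\eta)$, which is false for small $\eta$. □

Spreading functions can be given by short keys. For an integer $d$, a *key* is a word of length $\Lambda=d\ell_k$, read as a polynomial of degree less than $d$ over $\mathrm{GF}(2^{\ell_k})$. It defines a function $h_j$ as follows: pad the argument with zeros, evaluate the polynomial, and keep the first $\ell_{j-1}$ bits.

**Lemma 9** There are constants $d$ and $\alpha\in(0,1)$ such that, for all large $L$, all $j\ge1$ and every $D_j$, at most $2^{(1-\alpha)\Lambda}$ keys fail to $\eta L$-spread $D_j$.

**Proof:** Fix $S$ and $z$, and let $M$ be the bound in Definition 7, with $\delta=\eta L$. If the bound fails, $S\cap h_j^{-1}(z)$ contains at least $(M/2)^d$ ordered $d$-tuples of distinct words. For a random key, the values of $h_j$ are uniform and $d$-wise independent. The expected number of such tuples is therefore at most $(M2^{-\delta})^d$, and the bound fails with probability at most $2^{-d(\delta-1)}\le2^{-d\eta L/2}$.

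There are at most $2^{CL}$ pairs $(S,z)$, with $C$ independent of $d$. Take $d\ge4C/\eta$ and $\alpha=\eta/(4a_k)$. □

## 5 Easy circuit expressions that are hard to nest

We obtain good keys from truth tables of hard sets. The tool is list recovery for the codes of Parvaresh and Vardy [16], in the form used by Guruswami, Umans and Vadhan [11]. We repeat their short argument with our parameters. In characteristic 2, irreducible polynomials can be constructed [17], and roots can be found [6], in deterministic polynomial time.

**Lemma 10** Let $s>2m$ and $1\le\rho<2^m$. There is a map $\Gamma:\{0,1\}^{2^m}\times\{0,1\}^s\to\{0,1\}^{\rho s}$, computable in time polynomial in $2^m$ and $\rho s$, with the following property. From any $V\subseteq\{0,1\}^{\rho s}$ with $|V|<2^{\rho(s-2m)}$ one can compute, in time $2^{O(\rho s)}$, a list of at most $2^{\rho s}$ words that includes every $H$ such that $\Gamma(H,\sigma)\in V$ for all $\sigma$.

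**Proof:** Put $g=2^{s-2m}$, and let $F$ be irreducible of degree $2^m$ over $\mathrm{GF}(2^s)$. Read $H$ as a polynomial $p$ of degree less than $2^m$. Let $p_i=p^{g^i}\bmod F$, and set $\Gamma(H,\sigma)=(p_0(\sigma),\dots,p_{\rho-1}(\sigma))$.

Since $|V|<g^\rho$, linear algebra gives a nonzero polynomial $P$ in $\rho$ variables, of degree less than $g$ in each, that vanishes on $V$. Suppose that all $\Gamma(H,\sigma)$ lie in $V$. Then $P(p_0,\dots,p_{\rho-1})$ has $2^s$ roots and degree less than $\rho g2^m<2^s$, so it is zero.

Reducing modulo $F$, we see that $p$ is a root, in the extension field defined by $F$, of $P(X,X^g,\dots,X^{g^{\rho-1}})$. This polynomial is nonzero and has degree less than $g^\rho$. List its roots. □

Let $Z\in$ NE, and let $H_t$ be the truth table of $Z$ at length $t$. We use the standard census method. A *certificate for $t$* lists all the words of $Z$ of length $t$, each with an accepting computation. Given $t$ and the number of these words, a certificate can be verified in polynomial time, and it yields $H_t$. Fix a certificate $y_t$ for each $t\ge1$, of length at most $2^{c_2t}$, where $c_2\ge1$ is a constant.

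**Definition 11** $Z$ *has $k$ layers* if, for every constant $C$, there are infinitely many $m$ with lengths $t_1,\dots,t_k\le m$ satisfying the following. For no $j$ does a program of length at most $Cm$ print $H_{t_j}$ in $2^{Cm}$ steps from the certificates $y_{t_{j+1}},\dots,y_{t_k}$.

**Theorem 12** Suppose that some set in NE has $k$ layers, and let $a=(a_0,\dots,a_k)$. For all $c>0$ and $0<R<b(a)$ there is a set $A\in$ Full-P/log with $\mathrm{full}(A)<c$ and $\mathrm{pref}(A)>Rc$.

**Proof:** By perturbing $c$ and $R$, it suffices to obtain $\mathrm{full}(A)\le(1+3\theta)c$ and $\mathrm{pref}(A)\ge Rc$ for rational $c,R$ and arbitrary $\theta>0$.

Take $\eta,d,\alpha$ from Lemmas 8 and 9, and an integer $s_0>2/\alpha$. Let $\lambda$ be a large integer such that $\lambda R$ and $\lambda/c$ are integers. To a number $m$ associate
$$s=s_0m,\qquad L=\lambda s,\qquad\ell_j=a_jL,\qquad r_j=R\ell_j,\qquad N_j=2^{\ell_j/c}.$$
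Keys have length $\rho s$ for the constant $\rho=da_k\lambda$. The bound of Lemma 9 is then less than $2^{\rho(s-2m)}$.

We build $A$ in stages. A stage is specified by a word $w_k$ of length $\ell_k$ and a *header*. The header contains $m$, lengths $t_1,\dots,t_k\le m$, the census of $Z$ at these lengths, and words $\sigma_1,\dots,\sigma_k\in\{0,1\}^s$. It has $O(ks)$ bits, which is at most $\theta L$ when $\lambda$ is large. Let $h_j$ be given by the key $\Gamma(H_{t_j},\sigma_j)$, where $H_{t_j}$ is padded with zeros to length $2^m$. Put $w_{j-1}=h_j(w_j)$.

A *word of level $j$* has length $N_j$. It encodes, with padding, an index $i\le\ell_j$ and certificates for $t_{j+1},\dots,t_k$. There is room for these when $\lambda$ is large. The word belongs to $A$ if and only if bit $i$ of $w_j$ is 1. No other words belong to $A$.

At each stage we take $m$ so large that $N_0$ exceeds all earlier lengths, and the specifications of all earlier stages fit in $\theta L$ bits.

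We first bound $\mathrm{full}(A)$. Given $n$, consider the last stage with $N_0\le n$, and the largest $j$ with $N_j\le n$. The advice consists of the earlier specifications, the header of this stage, $j$ and $w_j$. Its length is at most $\ell_j+3\theta L\le(1+3\theta)c\log n$.

An input of level $j'\le j$ supplies certificates for $t_{j'+1},\dots,t_k$. Using the header, we verify them, compute $h_{j'+1},\dots,h_j$, and obtain $w_{j'}$ from $w_j$. Earlier stages are handled in the same way, and all other inputs are rejected. The running time is a fixed polynomial.

It remains to choose the specifications. Enumerate the clocked polynomial-time machines with an advice tape, each infinitely often, and let $M$ be the machine of the current stage. Take $m$ and $t_1,\dots,t_k$ from Definition 11, for a constant $C$ to be fixed below. Consider the $\ell_j$ words of level $j$ that contain the fixed certificates $y_{t_{j+1}},\dots,y_{t_k}$. For $v\in\{0,1\}^{r_j}$, let $D_j(v)$ list the answers of $M$ on these words when its advice tape holds $v000\cdots$.

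Let $V_j$ be the set of keys that fail to $\eta L$-spread $D_j$. It can be computed in time $2^{O(m)}$ from $m$, $j$ and those certificates. Suppose that $\Gamma(H_{t_j},\sigma)\in V_j$ for every $\sigma$. By Lemma 10, a program of length $O(m)$ then prints $H_{t_j}$ from the certificates in time $2^{O(m)}$. The constants depend on $M$ but not on $m$ or the $t_j$, so a large enough $C$ excludes this. We can therefore choose each $\sigma_j$ so that $h_j$ spreads $D_j$. Finally, choose $w_k$ by Lemma 8.

Now no sequence makes $M$ correct on this stage while $M$ scans at most $r_j=Rc\log N_j$ bits at each level $j$. A reader of rate less than $Rc$ would do so at all large stages. Hence $\mathrm{pref}(A)\ge Rc$. □

**Theorem 13** The following hold, also relative to any oracle.

1. If NE ⊄ E/lin, then $\pi\ge\varphi$.
2. If NE ⊄ io-E/$2^{\varepsilon n}$ for some $\varepsilon>0$, then $\pi=4$.

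**Proof:** A set in NE that is not in E/lin has one layer, with $t_1=m$. Otherwise the programs for its truth tables would serve as linear advice. Apply Theorem 12 with $a_1/a_0$ approaching $\varphi$.

Now let $Z\in$ NE lie outside io-E/$2^{\varepsilon n}$, and fix $k$ and $C$. Put $t_1=m$ and $t_{j+1}=\lfloor\varepsilon t_j/(2c_2)\rfloor$, so that every $t_j$ is $\Theta(m)$. The certificates $y_{t_{j+1}},\dots,y_{t_k}$ have total length $O(2^{\varepsilon t_j/2})$.

If a program violates Definition 11, then it and these certificates form advice shorter than $2^{\varepsilon t_j}$. With that advice, one fixed $2^{O(n)}$-time machine decides $Z$ at length $t_j$. This can happen for only finitely many $m$. So $Z$ has $k$ layers for every $k$, and Theorem 12 gives $\pi\ge4$.

All the arguments relativize. □

Theorems 4 and 13 together give the announced characterization.

**Corollary 14** The following are equivalent.

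1. NE ⊆ E/lin.
2. Every tally set in NP has Kolmogorov-easy circuit expressions.
3. $\pi^T=1$ for some $T\in$ Tally2.
4. $\pi^T<\varphi$ for some $T\in$ Tally2.

**Proof:** The tally sets in NP are the unary versions of the sets in NE [7]. Under (1), the proof of Theorem 4 puts them in $\mathrm P(T)\subseteq$ Full-P/log, which is (2). Conversely, logarithmic advice for the unary version is linear advice for the binary one.

Theorem 4 shows that (1) implies (3), which implies (4). Under (4), Theorem 13 gives $\mathrm{NE}^T\subseteq\mathrm E^T$/lin. The latter class is E/lin, because the $O(n)$ relevant bits of $T$ can be added to the advice. □

The hypotheses of Theorem 13 follow from familiar uniform ones. The *UP-machine hypothesis* (see [13]) says that there are $\varepsilon>0$ and an unambiguous polynomial-time machine accepting $0^*$ such that no $2^{n^\varepsilon}$-time algorithm finds infinitely many of its accepting computations.

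**Corollary 15**

1. If UE ≠ E, then $\pi\ge\varphi$.
2. The UP-machine hypothesis implies $\pi=4$.
3. For a random oracle $O$, $\pi^O=4$ with probability 1.

**Proof:** The bits of the unique accepting computations of a UE machine form a set in NE. If that set is in E/lin, we can find the computations in time $2^{O(n)}$ by trying every advice word and checking the result. This proves the first statement.

For the second, encode the computations on $0^n$ in $n^u$ bits, for an integer $u$. Let $Z$ contain the word $z$ when bit number $z$ of the accepting computation on $0^n$ is 1, where $n=2^{\lfloor|z|/u\rfloor}$. Then $Z\in$ NE. Suppose that $2^{\varepsilon t/(2u)}$ bits of advice suffice at infinitely many lengths $t$. Trying all advice words, for the $u$ lengths that correspond to $n$, then finds infinitely many accepting computations in time $2^{(2n)^{\varepsilon/2}}n^{O(1)}$. This contradicts the hypothesis.

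For the third, we use a test language in the style of [5]. Put $N=2^t$. To each pair $(z,y)$ with $|z|=t$ and $|y|=N$, assign its own block of $N$ oracle bits. Let $z\in Z$ if the block of some $(z,y)$ is all ones. Then $Z\in\mathrm{NE}^O$.

Fix a $2^{O(t)}$-time machine and an advice word. Run the machine on all inputs of length $t$, revealing a whole block at each query. It meets a block of ones with probability at most $N^{O(1)}2^{-N}$. Conditioned on any run that meets none, the $N$ bits of $H_t$ are independent, and for large $t$ each is 1 with probability between $0.6$ and $0.7$. So the machine is correct at length $t$ with probability at most $N^{O(1)}2^{-N}+0.7^N$.

This remains summable over $t$ after a union bound over the advice words of length at most $\sqrt N$. By the Borel–Cantelli lemma, almost surely $Z\notin$ io-$\mathrm E^O/2^{n/2}$. □

## 6 Optimality of the golden ratio under relativization

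The bound $\varphi$ came from a bidding game with only two values, so one might expect a better construction to improve it. We show that no relativizing construction does.

Suppose that at each length only one secret word matters. There are then two kinds of decoders: those whose input reveals the secret, and the others. Giving each kind its own code would cost a factor 2. The next lemma merges the two codes at a factor $\varphi$.

The lemma uses hashing against side information, as in Slepian and Wolf [18]. Codes in which a better informed decoder is served first are studied, for probabilistic sources, in [19]. Our task is to schedule the bits. The rule is that each bit spent on the informed decoder alone is followed by $1/\varphi$ bits that both decoders can use.

**Lemma 16** Let $q_j=\lceil cj^2\rceil$ for a rational $c>0$, and let $0\le p_1\le p_2\le\cdots$ be integers. Let $s_j$ be words of length $2^{O(j^2)}$ such that, for $i\le j$, the word $s_i$ is computable from $i$ and $s_j$ in time $2^{O(j^2)}$. Let $\xi$ and $\gamma$ be infinite sequences. Suppose that some program of length at most $q_j-p_j+o(j^2)$ prints $\xi_{1:q_j}$ from $\gamma_{1:p_j}$ and $s_j$ in time $2^{O(j^2)}$.

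Then, for every $\varepsilon>0$, there are an integer $g$ and a sequence $\beta$ with the following property. For all large $j$, from $j$ and the first $(\varphi+\varepsilon)q_j$ bits of $\beta$ one can compute in time $2^{O(j^2)}$

1. the word $\gamma_{1:p_j}$, and
2. the word $\xi_{1:q_j}$, if $s_{gj}$ is also given.

This holds relative to any oracle.

**Proof:** Choose $g$ with $6/g^2<\varepsilon$, and then a large constant $C$. The encoder consumes $\xi$ and $\gamma$ from left to right. Its *state* is the pair of prefixes consumed so far. During step $l$, the *complexity* of a word is the length of a shortest program that prints it in $2^{Cl^2}$ steps from the current state and $s_{gl}$. Step $l$ writes three parts.

(a) Consume $\xi$ up to position $q_l$, and write a shortest program for this piece in self-delimiting form. We call this a *private record*. It has at most $q_l-q_{l-1}+O(\log l)$ bits.

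(b) Put $\lambda_l=\lceil\sqrt l\,\rceil$. While the total length of all block records so far is less than $1/\varphi$ times that of all private records, consume the next $\lambda_l$ bits of $\gamma$ as a block $u$. Its *block record* holds the complexity $\kappa$ of $u$, and the first $\min(\lambda_l,\kappa+\lceil\log l\rceil+c_3)$ bits of the product $\zeta_lu$ in $\mathrm{GF}(2^{\lambda_l})$. The multiplier $\zeta_l\ne0$ and the number of blocks are written first.

(c) Write the number $p_l$. For each block that meets $\gamma_{1:p_l}$, write the bits of its product that are still missing. Then consume, and write literally, whatever remains of $\gamma_{1:p_l}$.

Step $l$ has $O(l)$ blocks, and neither they nor their complexities depend on the multipliers. For a random nonzero multiplier, the products of two different words agree on their first $k$ bits with probability at most $2^{-k}$. They never agree on all bits. So, for a suitable constant $c_3$, some $\zeta_l$ makes every record of the step distinguish its block from all other words of that length and complexity at most $\kappa$. We use such a $\zeta_l$.

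A decoder that has $s_{gj}$ can now follow the state through step $j$. A decoder without it can still parse the records, and it recovers $\gamma_{1:p_j}$ by dividing the completed products.

We bound the number of bits written through step $j$. Put $p=p_j$ and $q=q_j$. The hypothesis gives $p\le q+o(j^2)$. The *crossing* is the first consumption of a block not contained in $\gamma_{1:p}$. Among the records of steps up to $j$, let $Z_1$ and $Y_1$ be the total lengths of the private and block records before the crossing. Let $Z_2$ and $Y_2$ be those of the remaining private and block records. Both are zero if there is no crossing.

Every record has $O(j)$ bits. The rule in (b) gives $Y_1\ge Z_1/\varphi-O(j)$ and $Y_1+Y_2\le(Z_1+Z_2)/\varphi+O(j)$. Since $1+1/\varphi=\varphi$,
$$Z_1+Y_1\ge\varphi Z_1-O(j),\qquad Z_2+Y_2\le\varphi Z_2+O(j).\tag{6}$$

Call step $l$ *early* if $l<j/g$, and *late* otherwise. We write $\Delta$ for any quantity bounded by $2q/g^2+o(j^2)$. The records of the early steps have total length at most $\Delta$. The late steps have at most $j$ private records, and $O(j^{3/2})$ blocks before the crossing.

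Let $\mathcal S$ be the set of pairs $(\xi',\gamma')\in\{0,1\}^q\times\{0,1\}^p$ such that $\xi'$ is printed from $\gamma'$ and $s_j$ within the length and time bounds of the hypothesis. It contains the true pair. It has at most $2^{q-p+o(j^2)}$ pairs for each $\gamma'$, and so at most $2^{q+o(j^2)}$ in all. It can be listed in time $2^{O(j^2)}$ from $s_j$ and $O(\log j)$ further bits.

Let $\nu$ be the number of pairs in $\mathcal S$ that agree with the current state wherever both are defined. This number never increases and is always positive. Suppose that, in a late step $l$, a piece of $\xi$ or a block before the crossing lowers $\nu$ to $\nu'$. Order the possible contents of that piece by decreasing number of agreeing pairs. The true content has rank at most $\nu/\nu'$.

Since $j\le gl$, the word $s_j$ is available, and for large $C$ the ordering can be computed in $2^{Cl^2}$ steps. So the record has at most $\log(\nu/\nu')+O(\log j)$ bits. These bounds telescope. After the crossing, $\gamma_{1:p}$ is part of the state, so $\nu\le2^{q-p+o(j^2)}$. We obtain
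$$Z_1+Y_1+Z_2\le q+\Delta,\qquad Z_2\le q-p+\Delta.\tag{7}$$

The product bits counted in $Y_1$, together with the product bits and literal bits of the parts (c), number at most $p+\lambda_j$. The numbers $\kappa$ counted in $Y_1$ take at most $\Delta$ bits. The multipliers, the block counts and the numbers $p_l$ take $O(j^{3/2})$ bits. By (6), the total is therefore at most
$$Z_1+\varphi Z_2+p+\Delta=\frac{\varphi Z_1+Z_2}{\varphi}+(Z_2+p)+\Delta.$$
By (6) and (7), both $\varphi Z_1+Z_2$ and $Z_2+p$ are at most $q+\Delta$. The total is at most $\varphi q+3\Delta$, which is below $(\varphi+\varepsilon)q$ for large $j$. □

The oracle is of a familiar kind, going back to Hartmanis [12]: it hides a few widely spaced incompressible words.

**Theorem 17** There is an oracle $O$ such that $\mathrm{UE}^O\not\subseteq\mathrm E^O$/lin and $\pi^O=\varphi$.

**Proof:** Choose words $y_i$ with $|y_1|=2$ and $|y_{i+1}|=2^{2^{|y_i|}}$, such that no program shorter than $y_i$ prints it, in any amount of time. Let $O=\mathrm{QBF}\oplus\{y_1,y_2,\dots\}$, where QBF is PSPACE-complete. Let $O_i=\mathrm{QBF}\oplus\{y_1,\dots,y_{i-1}\}$.

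Consider the set whose truth table at length $\log|y_i|$ is $y_i$, and which is empty at other lengths. It is in $\mathrm{UE}^O$. If it were in $\mathrm E^O$/lin, a machine with oracle $O$ would print $y_i$ in time $|y_i|^{O(1)}$ from $O(\log|y_i|)$ bits. Run with $O_i$ instead, the machine would either print $y_i$ or query it. Either way $y_i$ would have a program of length $O(\log|y_i|)$, which is impossible for large $i$. By Theorem 13, $\pi^O\ge\varphi$.

For the upper bound, let $A$ be decided by $B\in\mathrm P^O$ with $|w_n|\le c\log n+c_0$. Fix $\varepsilon$ and use the notation of Section 3. Let $K_j$ be the $j$-class of $w_{n_j}$ for the family $(B_w)$. Let $B^i$ be the set accepted by the machine for $B$ with oracle $O_i$.

Choose $\tau$ so that this machine runs for at most $n_j^\tau$ steps on $\langle x,w\rangle$ when $|x|\le n_j$ and $w$ is $j$-short. Let $s_j$ list the $y_i$ of length at most $n_j^\tau$. With QBF, the tests of Lemma 3 take time $2^{O(j^2)}$ for $B$ when $s_j$ is given, and for $B^i$ when $y_1,\dots,y_{i-1}$ are given.

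For a large constant $C_1$, let
$$J_i=\{j\mid C_1j^2<|y_i|\le2^{j^3}\}.$$
These are disjoint intervals in increasing order, nonempty for large $i$. If $j\in J_i$, then $y_1,\dots,y_{i-1}$ have total length $O(\log j)$, and $|y_{i+1}|>n_j^\tau$.

*Claim.* Let $j\in J_i$ and $l\le j$, and let $v,w$ be $j$-short. If $v\equiv_lw$ for $B$, then $v\equiv_lw$ for $B^i$.

Otherwise, take the first $x$ on which $B^i_v$ and $B^i_w$ differ. It has length at most $n_l$. One of these two computations must query $y_i$, since they would otherwise coincide with the computations under $O$. So $y_i$ is described by $v$, $w$, the earlier $y$'s and the position of that query. This takes $O(j^2)$ bits, with a constant independent of $C_1$. For large $C_1$ this contradicts the choice of $y_i$, and the claim follows.

Suppose that $J_i$ is nonempty, with maximum $j^*$. For $l\le j^*$, let $K^i_l$ be the class of $w_{n_{j^*}}$ under $\equiv_l$ for $B^i$. By the claim,
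$$K^i_l\text{ contains every }l\text{-short word of }K_l.\tag{8}$$
In particular, $K^i_l$ is an $l$-class.

We now set up Lemma 16. Let $\xi$ be the code of the chain $(K_j)$ given by Lemma 3, and let $q_j=\lceil(1+2\varepsilon)cj^2\rceil$. For large $j$, the first $j$ words of this code lie within $\xi_{1:q_j}$.

Let $\gamma$ be the concatenation, over $i$, of the codes of the finite chains $(K^i_l)_l$. For $j\in J_i$, let $p_j$ be the position in $\gamma$ where the $j$-th word of the $i$-th code ends. For other $j$, put $p_j=p_{j-1}$, with $p_0=0$. The codes before the $i$-th have total length $O(|y_{i-1}|)$. Hence, for $j\in J_i$,
$$p_j=\mathrm{cost}_j(K^i_j)+O(j\log j).$$

We check the hypothesis of Lemma 16, first for large $j\in J_i$. From $\gamma_{1:p_j}$, $s_j$ and $O(\log j)$ further bits, we decode a representative of $K^i_j$. We then list the $j$-classes for $B$ that have the same cost as $K_j$ and whose $j$-short words all lie in $K^i_j$. By (8), $K_j$ is on this list. By (1), its rank takes at most $\mathrm{cost}_j(K_j)-\mathrm{cost}_j(K^i_j)+2$ bits.

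From $K_j$, Lemma 3 gives the first $\mathrm{cost}_j(K_j)+O(j\log j)$ bits of $\xi$. We supply the rest of $\xi_{1:q_j}$ literally. The whole program has $q_j-p_j+O(j\log j)$ bits. For $j$ outside the intervals, take the program for the last $j'<j$ inside one, and append the $q_j-q_{j'}$ missing bits.

Let $g$ and $\beta$ be given by Lemma 16. We describe a reader for $A$. Let $x$ have step $j$, where $j$ is large enough that $n_{gj}^\tau\le2^{j^3}$ and the estimates above apply. The remaining inputs are handled by a table.

The reader first finds, by exhaustive querying, all the $y_i$ of length at most $C_1j^2$. If $j$ lies in no $J_i$, it now has $s_{gj}$. If $j\in J_i$, it runs $B$ on $\langle x,w\rangle$ for every $j$-short $w$. Should one of these runs query $y_i$, it again has $s_{gj}$. In either case it computes $\xi_{1:q_j}$, decodes a representative of $K_j$, and decides $x$ with $B$.

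In the remaining case, $j\in J_i$ and no run queries $y_i$. Then, for $w=w_{n_j}$, we have $x\in A$ if and only if $x\in B^i_w$. By (8), any representative of $K^i_j$ gives the same answer. The reader obtains one by computing $\gamma_{1:p_j}$ and decoding its codes in turn. This needs only $y_1,\dots,y_{i-1}$.

The reader runs in polynomial time and scans at most $((\varphi+\varepsilon)(1+2\varepsilon)c+o(1))\log|x|$ bits. Since $\varepsilon$ is arbitrary, $\pi^O\le\varphi$. □

The price of nesting is thus 1 relative to QBF, $\varphi$ relative to $O$, and 4 relative to a random oracle. We do not know which values between $\varphi$ and 4 occur.
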